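\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\s}[1]{\left\langle #1 \right\rangle}
\newcommand{\MDens}{\mathsf{M}\text{-}\mathsf{DenSD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Blind Identification of Channel Codes:\\ A Short Proof and a Correction\\ for the Denoised Subspace Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blind identification, a receiver must decide from noisy codewords which member of a known family of linear codes is in use. Singh, Krishnan and Yardi proposed the minimum denoised subspace discrepancy decoder for this task, and stated two main theorems on its correctness under low-weight errors. One treats transmitted codewords that span the code. We prove it in a few lines, with no dimension counting and without the assumption that no code contains another. The other allows a transmitted matrix of row-rank deficiency at most $\rho$. It cannot be proved at full strength, because it is false as stated, even for two codes of equal dimension. We determine exactly the values of $\rho$ and of the dimension difference for which it holds, and give a short proof there. For equal dimensions the range is $\rho\le5$. We also recover its conclusion for all parameters, still under low-weight errors, by changing either one hypothesis or the decision rule.
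\end{abstract}

\section{Introduction}
\label{sec:intro}

In \textit{blind identification of channel codes}, a receiver observes noisy codewords and has to find out which code produced them~\cite{Valembois}. The question arises when a transmission is intercepted, and in adaptive systems where the sender does not announce its code. Many methods exist for particular code families, but fewer come with proofs that cover arbitrary linear codes.

Singh, Krishnan and Yardi~\cite{SKY} approached the problem through subspace codes~\cite{KK}. Their \textit{minimum denoised subspace discrepancy} ($\MDens$) \textit{decoder} corrects the received vectors as far as it can in each candidate code, and compares the span of the result with that code. They state two main theorems, both for low-weight errors. We call them the \textit{full-rank guarantee}~\cite[Theorem~3]{SKY} and the \textit{rank-deficient guarantee}~\cite[Theorem~2]{SKY}. All references are to the arXiv text of January 2026. We know of no other proof of either statement, and of no earlier correction.

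Our aim is to prove these guarantees as simply as possible. For the full-rank guarantee we do so at full strength, with one hypothesis fewer. For the rank-deficient guarantee this is impossible, since the statement fails already for codes of length six with no noise. We prove it for exactly those parameters at which it is true. The results, all for low-weight errors, are arranged as follows.

\begin{itemize}
\item Section~\ref{sec:model} recalls the model, the earlier work, the decoder and the two statements of~\cite{SKY}.
\item Section~\ref{sec:proofs} proves the full-rank guarantee for any family of distinct codes (Theorem~\ref{thm:full}). The idea is that a candidate which decodes every row must reproduce the transmitted matrix. We then prove the rank-deficient guarantee for all parameters under a corrected hypothesis (Theorem~\ref{thm:corrected}), and for an explicit range of parameters under the original hypotheses (Theorem~\ref{thm:range}). For a different decision rule, the original hypotheses always suffice (Proposition~\ref{prop:count}).
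\item Section~\ref{sec:counter} gives two counterexamples to the rank-deficient guarantee, and shows that the range in Theorem~\ref{thm:range} cannot be enlarged (Theorem~\ref{thm:sharp}).
\end{itemize}

\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. All vectors are over $\Fb_2$, and $d_H$ is the Hamming distance. Angle brackets denote the span of a list of vectors or of the rows of a matrix. The unit vectors are $u_1,u_2,\dots$. The rank of a set of vectors \textit{modulo} a code $\C$ is the dimension of the span of their images in $\Fb_2^n/\C$.

\section{System Model and Preliminaries}
\label{sec:model}

We use the model of~\cite{SKY}. The family consists of $M\ge2$ distinct linear codes $\C_1,\dots,\C_M\subseteq\Fb_2^n$, where $\C_j$ has dimension $k_j$ and generator matrix $X_j$. The true code is always denoted by $\C_i$. The receiver sees
\[
Y=AX_i+E,
\]
where $A\in\Fb_2^{N\times k_i}$ holds the messages and $E\in\Fb_2^{N\times n}$ the errors. The $r$th rows of $AX_i$, $E$ and $Y$ are $c_r$, $e_r$ and $y_r=c_r+e_r$. On the binary symmetric channel $A$ and $E$ are random, but every statement below concerns fixed $A$ and $E$.

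Let $\delta$ be the least Hamming distance between two different words taken from two different codes of the family. By linearity,
\begin{equation}
\label{eq:delta}
\text{every nonzero word of $\C_i+\C_j$ has weight at least $\delta$.}
\end{equation}
This includes $j=i$, because $\C_i$ lies in its sum with any other code.

\subsection{Code-Identification: Literature Review}

Valembois~\cite{Valembois} and Chabot~\cite{Chabot} test a candidate code by taking inner products of the received vectors with dual codewords. Likelihood ratio tests and their generalized form are studied in~\cite{YKV,YV}. Balatsoukas-Stimming and Filos-Ratsikas~\cite{BF} show that it is NP-hard to find the candidate with the least total Hamming distance to the received vectors. The decoder of~\cite{SKY} uses only bounded-distance decoding, which it combines with the subspace distance of K\"otter and Kschischang~\cite{KK} and the discrepancy viewpoint of Silva and Kschischang~\cite{SK}. Our proofs do not rely on any theorem from these works.

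\subsection{The Decoder and its Stated Guarantees}

The subspace distance is $d_s(V,W)=\dim(V+W)-\dim(V\cap W)$. It is nonnegative, and vanishes exactly when $V=W$.

\begin{definition}[\cite{SKY}]
The matrix $D_j(Y)$ is obtained from $Y$ as follows. A row at distance less than $\delta/2$ from a word of $\C_j$ is replaced by that word, which is unique, and the other rows are kept. The $\MDens$ decoder returns a code $\C_j$ that minimizes
\[
\Delta_j\triangleq d_s(\s{D_j(Y)},\C_j).
\]
\end{definition}

Ties are broken arbitrarily, so we call the decoder \textit{correct} when $\Delta_i<\Delta_j$ for all $j\ne i$. For an integer $0\le\rho\le N$, consider the following hypotheses.
\begin{itemize}
\item[] (H1) $\rank(AX_i)\ge N-\rho$.
\item[] (H2) Every row of $E$ has weight less than $\delta/2$, that is, at most $\lfloor(\delta-1)/2\rfloor$.
\item[] (H3) For each $j\neq i$, at least $(k_i-k_j+\rho+1)_+$ linearly independent rows of $AX_i$ lie outside $\C_j$.
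\end{itemize}
The rank-deficient guarantee asserts correctness under (H1)--(H3), and \cite[Corollary~1]{SKY} is its equi-dimensional case. The full-rank guarantee asserts correctness when (H2) holds, $\rank(AX_i)=k_i$, and no code of the family contains another.

\section{Guaranteed Identification: Short Proofs}
\label{sec:proofs}

We first record what denoising does. This is the usual unique-decoding argument, which also appears in both proofs in~\cite{SKY}.

\begin{lemma}
\label{lem:denoise}
Assume (H2), and let $j\in[M]$. If $c_r\in\C_j$, then row $r$ of $D_j(Y)$ is $c_r$. Otherwise that row is $y_r$, and $y_r\notin\C_j$.
\end{lemma}
\begin{IEEEproof}
We have $d_H(y_r,c_r)<\delta/2$. So any word of $\C_j$ at distance less than $\delta/2$ from $y_r$ is at distance less than $\delta$ from $c_r$, and equals $c_r$ by~\eqref{eq:delta}.
\end{IEEEproof}

\subsection{The Full-Rank Guarantee}

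\begin{theorem}
\label{thm:full}
For any family of distinct codes, if $\rank(AX_i)=k_i$ and (H2) holds, then the $\MDens$ decoder is correct.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:denoise}, $D_i(Y)=AX_i$. Its rows span $\C_i$, so $\Delta_i=0$. Conversely, if $\Delta_j=0$, then every row of $D_j(Y)$ lies in $\C_j$. Lemma~\ref{lem:denoise} now gives $D_j(Y)=AX_i$, so $\C_j=\s{D_j(Y)}=\C_i$.
\end{IEEEproof}

\begin{remark}
The proof in~\cite{SKY} expands $\Delta_j$ into dimensions, uses non-containment to select a row outside $\C_j$, and follows that row through the dimension formula. These steps are not needed here, and nested families are covered as a result. We used only that $d_s$ is nonnegative and vanishes exactly on equal subspaces. Hence Theorem~\ref{thm:full} holds with any metric on subspaces, such as the injection distance of~\cite{SK}.
\end{remark}

\subsection{The Rank-Deficient Guarantee}

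Assume (H2). Put $U=\s{AX_i}$ and $W_j=\s{D_j(Y)}$, and let
\[
q_j=\dim W_j-\dim(W_j\cap\C_j),\qquad g_j=\dim W_j-\dim U.
\]
In the language of~\cite{KK}, $q_j$ counts inserted dimensions. By Lemma~\ref{lem:denoise}, it is the rank of $\{y_r:c_r\notin\C_j\}$ modulo $\C_j$. We have $\Delta_j=k_j-\dim W_j+2q_j$, and $\Delta_i=k_i-\dim U$ because $W_i=U\subseteq\C_i$. Therefore
\begin{equation}
\label{eq:gap}
\Delta_j-\Delta_i=2q_j-g_j-(k_i-k_j).
\end{equation}

Step~(b) in the proof of \cite[Theorem~2]{SKY} infers from (H3) that $q_j\ge(k_i-k_j+\rho+1)_+$. This does not follow. Independent vectors outside $\C_j$ may be dependent modulo $\C_j$, and noise may create further dependencies. The direct repair is to assume a bound on $q_j$, and about half of that bound is enough.

\begin{theorem}
\label{thm:corrected}
Assume (H1) and (H2). Suppose that for each $j\ne i$, the set $\{y_r:c_r\notin\C_j\}$ has rank greater than $(k_i-k_j+\rho)/2$ modulo $\C_j$. Then the $\MDens$ decoder is correct.
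\end{theorem}
\begin{IEEEproof}
Since $\dim W_j\le N$, (H1) gives $g_j\le\rho$. So \eqref{eq:gap} is positive.
\end{IEEEproof}

We now return to the original hypotheses. Of (H3) we shall need only the following consequence, which holds because $k_i-k_j+\rho+1\ge1$ when $k_j\le k_i$.
\begin{itemize}
\item[] (H4) For each $j\ne i$ with $k_j\le k_i$, some row of $AX_i$ lies outside $\C_j$.
\end{itemize}

\begin{definition}
A pair of integers $(d,\rho)$ with $\rho\ge0$ is \textit{admissible} if
\begin{equation}
\label{eq:adm}
d+\min\{\rho,\,2^q-2\}<2q\qquad\text{for every integer } q\ge1.
\end{equation}
\end{definition}

The cases $q=1,2$ of~\eqref{eq:adm} together say that $d\le1$. For $d\in\{0,1\}$, the case $q=3$ says that $\rho\le5-d$, and this implies all later cases. For $d<0$ the cases $q\le3$ always hold, so $\rho\le7-d$ is sufficient.

\begin{theorem}
\label{thm:range}
Suppose that $(k_i-k_j,\rho)$ is admissible for each $j\ne i$. Then the $\MDens$ decoder is correct under (H1), (H2) and (H4), and hence under (H1)--(H3).
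\end{theorem}
\begin{IEEEproof}
Fix $j\ne i$. If $U\subseteq\C_j$, then $q_j=g_j=0$ by Lemma~\ref{lem:denoise} and $k_j>k_i$ by (H4). So \eqref{eq:gap} is positive.

Otherwise $q_j\ge1$ and $\dim(U\cap\C_j)\le\dim U-1$. If $y_r-y_t\in\C_j$, then $e_r-e_t$ lies in $\C_i+\C_j$ and has weight less than $\delta$, so it is zero. Thus
\begin{equation}
\label{eq:coset}
y_r-y_t\in\C_j\quad\Longrightarrow\quad y_r-y_t=c_r-c_t\in U\cap\C_j.
\end{equation}
The rows of $D_j(Y)$ meet at most $2^{q_j}-1$ nonzero cosets of $\C_j$. Choose one row from each coset that is met. By~\eqref{eq:coset} and Lemma~\ref{lem:denoise}, every row of $D_j(Y)$ lies in the span of the chosen rows and $U\cap\C_j$. Hence
\[
\dim W_j\le(2^{q_j}-1)+(\dim U-1).
\]
With (H1), this gives $g_j\le\min\{\rho,2^{q_j}-2\}$. So \eqref{eq:gap} is positive by~\eqref{eq:adm}.
\end{IEEEproof}

Taking $d=0$ gives the equi-dimensional case, in which one distinguishing codeword replaces the $\rho+1$ required in~\cite{SKY}.

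\begin{corollary}
Let all the codes have the same dimension, and assume (H1) and (H2) with $\rho\le5$. If each wrong code misses at least one transmitted codeword, then the $\MDens$ decoder is correct.
\end{corollary}

\begin{remark}
Under (H2), the rank condition of Theorem~\ref{thm:corrected} can be ensured from the transmitted codewords alone. Let $h=\lfloor(k_i-k_j+\rho)/2\rfloor$. For $h<0$ the condition is automatic. For $h\ge0$, it suffices that the $c_r$ meet at least $2^h$ nonzero cosets of $\C_j$. Indeed, by Lemma~\ref{lem:denoise} and~\eqref{eq:coset} the corresponding $y_r$ meet at least as many, so $2^{q_j}-1\ge2^h$ and $q_j\ge h+1$.
\end{remark}

\subsection{A Modified Decoder for All Parameters}

The restriction on the parameters comes from the decision rule. Let $f_j$ be the number of rows of $D_j(Y)$ outside $\C_j$, that is, the number of decoding failures. The \textit{counting rule} returns a code with the least $f_j$, and prefers the smaller dimension in a tie. It is a thresholded form of minimum distance code detection~\cite{Valembois,BF}.

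\begin{proposition}
\label{prop:count}
Under (H2) and (H4), and hence under (H1)--(H3), the counting rule returns $\C_i$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:denoise}, $f_j$ is the number of indices $r$ with $c_r\notin\C_j$. So $f_i=0$, and by (H4) any other code with $f_j=0$ has $k_j>k_i$.
\end{IEEEproof}

\section{Counterexamples}
\label{sec:counter}

In this section the family is $\{\C_1,\C_2\}$ and the true code is $\C_1$. In both examples, (H1)--(H3) hold and the $\MDens$ decoder strictly prefers $\C_2$.

\begin{example}[No noise]
Let $\C_1=\Fb_2^6$ and $\C_2=\s{u_1,u_2,u_3}$, so that $\delta=1$. With $E=0$, transmit
\[
u_4,\quad u_4+u_1,\quad u_4+u_2,\quad u_4+u_3.
\]
These rows are independent, so (H1) holds with $\rho=0$. All four lie outside $\C_2$, and (H3) asks for $6-3+0+1=4$. Both denoised matrices equal $Y$, whose row space is $\s{u_1,u_2,u_3,u_4}$. Hence $\Delta_1=2$ and $\Delta_2=1$.
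\end{example}

One might hope to save the statement by excluding nested codes, by taking equal dimensions, or by reading (H3) as independence modulo $\C_j$. The next example meets all three requirements. It also refutes \cite[Corollary~1]{SKY}.

\begin{example}[Equal dimensions]
Let $\mathcal H$ be the $[31,26,3]$ Hamming code. Let $G$ be a $31\times31$ matrix whose first $16$ rows are independent words of $\mathcal H$, and whose other rows repeat the first. In length $62$, put
\[
\C_1=\mathcal H\times\{0\},\qquad \C_2=\{(xG,x):x\in\mathcal H\}.
\]
Both codes have dimension $26$, and they intersect in $\{0\}$. Their sum is $\mathcal H\times\mathcal H$, so $\delta=3$. Transmit $[\,G\mid0\,]$ with errors $E=[\,0\mid I_{31}\,]$. Every error has weight one, and (H1) holds with $\rho=31-16=15$. The first $16=\rho+1$ transmitted rows are independent even modulo $\C_2$, so (H3) holds.

No transmitted row lies in $\C_2$, so $D_2(Y)=Y=[\,G\mid I_{31}\,]$ by Lemma~\ref{lem:denoise}. Its row space has dimension $31$ and contains $\C_2$. Hence
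\[
\Delta_2=31-26=5,\qquad \Delta_1=26-16=10.
\]
\end{example}

A similar construction with shortened Hamming codes gives a converse to Theorem~\ref{thm:range}. Here the failure may be a tie, which already rules out a guarantee when ties are broken arbitrarily.

\begin{theorem}
\label{thm:sharp}
Let $d$ and $\rho\ge0$ be integers such that $(d,\rho)$ is not admissible. Then, for some $n$ and $N$, there are two codes with $k_1-k_2=d$, neither containing the other, and a transmission from $\C_1$ that satisfies (H1)--(H3) and has $\Delta_2\le\Delta_1$.
\end{theorem}
\begin{IEEEproof}
Choose $q\ge1$ such that $g=\min\{\rho,2^q-2\}$ satisfies $d+g\ge2q$. Put $s=g+1\le2^q-1$ and $m=|d|+\rho$. Let $K\subseteq\Fb_2^s$ be the kernel of a $q\times s$ matrix with distinct nonzero columns. It has codimension at most $q$, and its nonzero words have weight at least $3$.

Fix a sufficiently large supply of weight-$3$ vectors, called \textit{blocks}, whose supports are pairwise disjoint and avoid the first $s$ coordinates. Let $b_0,\dots,b_m$ be distinct blocks. Transmit $b_0$ a total of $s$ times, with errors $u_1,\dots,u_s$. Then transmit $b_0+b_1,\dots,b_0+b_m$, each with error $u_1$. Thus $N=s+m\ge\rho$, and $U=\s{b_0,\dots,b_m}$ has dimension $N-g$. This gives (H1).

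The space $\s{Y}$ has the basis $y_1,\dots,y_s,b_1,\dots,b_m$, so its subspace
\[
V=\Big\{\sum_{r=1}^s x_ry_r:x\in K\Big\}+\s{b_1,\dots,b_m}
\]
has codimension at most $q$. Put $\C_1=U+P_1$ and $\C_2=V+P_2$, where $P_1$ and $P_2$ are spanned by disjoint nonempty sets of unused blocks, of sizes chosen to make $k_1-k_2=d$. Neither code contains the other. Every word of $\C_1+\C_2$ is a word of $K$ on the first $s$ coordinates and a sum of blocks on the rest. So $\delta=3$, and (H2) holds.

A word of $\C_2$ that vanishes on the first $s$ coordinates has $x=0$, and so vanishes on the support of $b_0$. Hence no transmitted row lies in $\C_2$. These rows have rank $m+1\ge(d+\rho+1)_+$, which gives (H3). Finally, $D_2(Y)=Y$ by Lemma~\ref{lem:denoise}, so $g_2=g$ and $q_2\le q$. By~\eqref{eq:gap}, $\Delta_2-\Delta_1\le2q-g-d\le0$.
\end{IEEEproof}

\section{Conclusion and Future Work}

Under low-weight errors, a candidate code that decodes every received row reproduces the transmitted matrix. This fact alone yields the full-rank guarantee of~\cite{SKY}, for nested families too. The rank-deficient guarantee, with its original hypotheses and decoder, holds for all pairs of codes with dimension difference $d$ exactly when $(d,\rho)$ is admissible.

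Our counterexamples are worst-case constructions, and do not contradict the simulations in~\cite{SKY}. We make no claim about the subset-based improved decoder of that paper or its error-probability bound. It would be useful to compare that decoder with the counting rule on the binary symmetric channel, where some rows exceed the decoding radius.

\end{document}
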